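\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Association of absolute Gaussian vectors beyond\\ the \MTP\ and completely positive cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
Let $X$ be a nonsingular centered Gaussian vector in $\R^d$. If $|X|=(|X_1|,\dots,|X_d|)$ is \MTP, then $|X|$ is associated and $\var(X)$ is completely positive up to signs. It is shown that in large enough dimension, the first of these properties does not imply the second. For an irreducible covariance matrix, positivity of all correlations up to signs is proved to be equivalent to the association inequality for pairs of increasing events, one of which is sufficiently rare. Full association is established near every irreducible covariance matrix of the \MTP\ class, and whenever all correlations are close enough to $\pm1$. The best tolerance in the last statement is $\kappa^{-2d+o(d)}$, where $\kappa\in[3^{1/3},32]$ is the growth rate of the optimal constant in a Gaussian correlation inequality for nonconvex solid sets.}

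\section{Introduction}

A random vector is said to be associated if any two bounded, component-wise non-decreasing functions of it have nonnegative covariance. When $X$ is a centered Gaussian vector, association of $|X|=(|X_1|,\dots,|X_d|)$ gives
\begin{equation}\label{eq:prod}
\E\Big\{\prod_{j=1}^r\varphi_j(|X|)\Big\}\ge\prod_{j=1}^r\E\{\varphi_j(|X|)\}
\end{equation}
for all nonnegative non-decreasing functions $\varphi_1,\dots,\varphi_r$. Karlin and Rinott \cite{KR81} obtained the Gaussian product inequality (GPI) in this way when the density of $|X|$ is multivariate totally positive of order~2 (\MTP).

Genest and Ouimet \cite{GO} drew a different consequence from the \MTP\ assumption: up to signs, the components of $X$ are nonnegative linear combinations of independent standard Gaussian variables. They showed that this form of complete positivity suffices for the GPI with even exponents. Russell and Sun \cite{RS} needed only nonnegative correlations, and Ouimet and Greaves \cite{OG} have since proved the GPI for all covariance matrices and positive exponents. These results concern moments, and they do not give \eqref{eq:prod}.

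Much less is known about association itself. Pitt \cite{Pitt} showed that $X$ is associated exactly when its correlations are nonnegative. Evans \cite{Evans} conjectured that the same condition, up to signs, characterizes the association of $|X|$. Eisenbaum \cite{Eis} asserted instead that association of $|X|$ is equivalent to infinite divisibility of the squares, and hence to the \MTP\ property. This was disproved by Finner and Roters \cite{FR}, whose work is the closest to the present one. Using conditional increasingness in sequence, they produced vectors $|X|$ that are associated but not \MTP\ in dimension $d\ge3$.

The \MTP\ property thus has two strictly weaker consequences, association and complete positivity, and one may ask how they are related. In particular, does association of $|X|$ already force the factorization used in \cite{GO}? The purpose of this paper is to show that neither property implies the other, and to exhibit large classes of vectors for which \eqref{eq:prod} holds.

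The main result, Proposition~\ref{p:factor} in Section~\ref{s:factor}, states that $|X|$ is associated when positively correlated Gaussian factors are each spread over sufficiently many noisy coordinates. This class contains covariance matrices that are not completely positive. The proof rests on Section~\ref{s:rare}, where a strict form of Evans's condition is shown to characterize association for rare events in the irreducible case. In Section~\ref{s:open}, every irreducible covariance matrix of the \MTP\ class is seen to be an interior point of the associated class. In Section~\ref{s:strong}, it is shown that strong enough correlation implies association, with no condition on the inverse covariance matrix, and that the tolerance is exponentially small in $d$.

Definitions and standard tools are collected in Section~\ref{s:back}. Section~\ref{s:disc} contains a short discussion, and two lemmas needed in Section~\ref{s:factor} are proved in the Appendix.

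\section{Background}\label{s:back}

Unless stated otherwise, $X$ is a centered Gaussian vector in $\R^d$ with law $\mu$, nonsingular covariance matrix $\Sigma$, and correlations $\rho_{ij}$. Inequalities and absolute values of vectors are component-wise, $e_k$ is the $k$th basis vector, and $\one=(1,\dots,1)$. The matrix $\Sigma$ is irreducible if $X$ does not split into two independent subvectors. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. The following conditions are numbered as in \cite{GO}.

\begin{description}
\item[(I)] The density of $|X|$ is \MTP.
\item[(II)] For some signature matrix $D$, the off-diagonal entries of $(D\Sigma D)^{-1}$ are nonpositive.
\item[(III)] For some signature matrix $D$, one has $D\Sigma D=CC^\top$, where $C$ is a $d\times d$ matrix with nonnegative entries.
\item[(IV)] For some signature matrix $D$, the entries of $D\Sigma D$ are nonnegative.
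\end{description}

A matrix $CC^\top$ with $C$ entry-wise nonnegative, of any width, is called completely positive. It is known that (I) $\Leftrightarrow$ (II) \cite{KR81} and that (II) $\Rightarrow$ (III) $\Rightarrow$ (IV) \cite{GO}. The condition studied here is the following one; its position is shown in Fig.~\ref{fig}.

\begin{description}
\item[(PA)] The random vector $|X|$ is associated.
\end{description}

\begin{figure}[ht]
\[
\begin{array}{ccccc}
\text{(I)}&\Longleftrightarrow&\text{(II)}&\Longrightarrow&\text{(III)}\\[1mm]
&&\Downarrow&&\Downarrow\\[1mm]
&&\text{(PA)}&\Longrightarrow&\text{(IV)}
\end{array}
\]
\caption{Implications valid in all dimensions. By Sections~\ref{s:rare} and~\ref{s:factor}, neither of Conditions (III) and (PA) implies the other, so the four one-way implications are strict.}\label{fig}
\end{figure}

Three classical facts will be used. Independent random variables are associated \cite{EPW}. A vector with an \MTP\ density on a product of intervals is associated \cite{KR80}. If one random vector is stochastically smaller than another, they can be coupled so as to be almost surely ordered \cite{Str}.

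\begin{definition}
A Borel set $A\subseteq\R^d$ is solid if $x\in A$ and $|z|\le|x|$ imply $z\in A$. The complement of a solid set is called an upper set.
\end{definition}

Write
\[
\Delta(A,B)=\mu(A\cap B)-\mu(A)\mu(B)=\mu(A)\mu(B^c)-\mu(A\setminus B),
\]
and note that $\Delta(A,B)=\Delta(A^c,B^c)$. By integration over level sets, Condition (PA) holds if and only if $\Delta\ge0$ for all pairs of solid sets, or equivalently for all pairs of upper sets.

Finally, set $\|x\|=(x^\top\Sigma^{-1}x)^{1/2}$ and $\sigma(\xi)=(\xi^\top\Sigma\xi)^{1/2}$. These norms are dual, so that $|\xi^\top x|\le\sigma(\xi)\|x\|$. The variable $\|X\|^2$ is chi-square with $d$ degrees of freedom.

\begin{lemma}\label{l:radial}
If $A$ is solid and $r\ge0$, then $\Pr(X\in A,\ \|X\|\ge r)\le\mu(A)\Pr(\|X\|\ge r)$. In particular, $\E(\|X\|^2\mid X\in A)\le d$ when $\mu(A)>0$.
\end{lemma}

\begin{proof}
The radius $\|X\|$ is independent of the direction $X/\|X\|$. Given the direction, $1_A(X)$ is a non-increasing function of the radius, so it is nonpositively correlated with $1_{\{\|X\|\ge r\}}$.
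\end{proof}

\section{Condition (PA) implies Condition (IV), with a converse for rare events}\label{s:rare}

That Condition (IV) is necessary but not sufficient for Condition (PA) was stated in \cite{Eis}, as a consequence of the theorem later disproved in \cite{FR}. The next result gives an independent proof, from a weaker hypothesis.

\begin{proposition}\label{p:nec}
Suppose that there exists $\delta>0$ such that $\Delta(U,V)\ge0$ for all upper sets $U,V$ with $\mu(U)\le\delta$. Then, after a permutation and sign changes of the coordinates, $\Sigma$ is block diagonal and all entries of its blocks are strictly positive.
\end{proposition}

\begin{proof}
It suffices to show that $\rho_{ik}\rho_{jk}\ne0$ implies $\rho_{ij}\rho_{ik}\rho_{jk}>0$ for distinct $i,j,k$. Being correlated is then an equivalence relation, and in each class one can choose signs which make all correlations with one fixed member positive.

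Suppose, to the contrary, that $d=3$, the variances equal $1$, and $\rho_{13},\rho_{23}>0\ge\rho_{12}$. Let $\lambda=(0,\rho_{13},-\rho_{12})$ and $u=\Sigma\lambda$, so that $u_1=0$ and $u_2,u_3>0$. For a small fixed $v>0$, consider the upper sets
\[
U_t=\{x:|x_2|>tu_2,\ |x_3|>tu_3-v\},\qquad t\to\infty.
\]
The ratio of the densities of $(X_2,X_3)$ at $(x_2,-x_3)$ and $(x_2,x_3)$ is $\exp\{-2\rho_{23}x_2x_3/(1-\rho_{23}^2)\}$. Hence $\Pr(X_2X_3<0\mid X\in U_t)\to0$. By symmetry, the limiting conditional law of $|X_1|$ can be found by conditioning on $X_2>tu_2$ and $X_3>tu_3-v$. The vector $X-tu$, whose first component is $X_1$, then has law proportional to
\[
e^{-t\lambda^\top y}\,1_{\{y_2>0,\ y_3>-v\}}\,\mu(dy).
\]

If $\rho_{12}<0$, this law tends to that of $X$ given $X_2=0$ and $X_3=-v$. Because $\var(X_1\mid X_2,X_3)<1$, the first component of the limit has second moment less than $1$ when $v$ is small.

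If $\rho_{12}=0$, the limit is the law of $X$ given $X_2=0$ and $X_3>-v$. Its first component has density proportional to $e^{-x^2/2}\Phi\{(v+\rho_{13}x)/s\}$ for some $s>0$, where $\Phi$ is the standard normal distribution function. The map $y\mapsto\Phi\{(v+y)/s\}+\Phi\{(v-y)/s\}$ is strictly decreasing on $[0,\infty)$, so the second moment is again less than $1$.

However, $\mu(U_t)\to0$. The hypothesis, applied to $U_t$ and the sets $\{|x_1|>r\}$, shows that the limiting law stochastically dominates that of $|X_1|$. This is a contradiction.
\end{proof}

For example, if $Z_1,Z_2,Z_3$ are independent standard Gaussian variables, then $(Z_1,Z_2,Z_1+Z_2+Z_3)$ satisfies Condition (III) but not Condition (PA). For irreducible $\Sigma$, Proposition~\ref{p:nec} has the following quantitative converse.

\begin{proposition}\label{p:rare}
For every $d$ and $\rho\in(0,1)$, there exists $\delta=\delta(d,\rho)\in(0,1/2]$ with the following property. If all correlations of $X$ are at least $\rho$, then for all upper sets $U,V$ with $\mu(U)\le\delta$,
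\[
\Delta(U,V)\ge\tfrac12\,\mu(U)\mu(V)\mu(V^c).
\]
\end{proposition}

\begin{proof}
One can assume that the variances equal $1$ and that $U,V$ are nonempty. Then $|x_k|\le\|x\|$ for all $k$, and for $\xi,\xi'\ge0$,
\begin{equation}\label{eq:angle}
\xi^\top\Sigma\xi'\ge\rho\,(\one^\top\xi)(\one^\top\xi')\ge\rho\,\sigma(\xi)\sigma(\xi').
\end{equation}
Define
\[
N(x)=\min\{\|z\|:z\ge|x|\}=\max\{\xi^\top|x|:\xi\ge0,\ \sigma(\xi)=1\},
\]
where the equality follows by separating a ball from a translated orthant. With $c=\rho^2/16$, one has
\begin{align}
N(x)&\le\|x\|,\qquad N(x)\le(1-2c)\|x\|+\min_k|x_k|,\label{eq:N1}\\
N(|x|\vee|y|)&\le\max\{s\|x\|+t\|y\|:s,t\ge0,\ s^2+t^2+2\rho st\le1\}.\label{eq:N2}
\end{align}

To prove \eqref{eq:N1}, take $\xi\ge0$ with $\sigma(\xi)=1$. Split it as $\xi'+\xi''$ according to the signs of the components of $x$, so that $\xi^\top|x|=\zeta^\top x$ with $\zeta=\xi'-\xi''$. Let $t$ be the smaller of $\sigma(\xi')$ and $\sigma(\xi'')$; the larger is at least $1/2$. By \eqref{eq:angle},
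\[
\sigma(\zeta)^2=1-4\xi'^\top\Sigma\xi''\le1-2\rho t,
\]
which gives the first inequality. Next fix $k$ and let $m=e_k^\top\Sigma\zeta$. As $\zeta=\xi-2\xi''=2\xi'-\xi$, inequality \eqref{eq:angle} gives $\rho-2t\le|m|\le1$. Considering the cases $t\ge\rho/4$ and $t<\rho/4$, one finds
\[
\sigma(\zeta-me_k)^2=\sigma(\zeta)^2-m^2\le1-\rho^2/4\le(1-2c)^2 .
\]
Thus $\zeta^\top x\le(1-2c)\|x\|+|x_k|$, as required. To prove \eqref{eq:N2}, split $\xi$ according to whether $|x_i|\ge|y_i|$ or not. Then $\xi^\top(|x|\vee|y|)\le\sigma(\xi')N(x)+\sigma(\xi'')N(y)$, and one concludes with \eqref{eq:angle} and \eqref{eq:N1}.

For a nonempty upper set $W$, let $r_W=\inf\{\|x\|:x\in W\}$. Note that $N(x)\ge r_W$ for every $x\in W$. By \eqref{eq:N1}, $W$ contains a point $z\ge0$ with $\|z\|\le r_W+1$. As $\Sigma e_1\ge\rho\one$ and $\|\Sigma e_1\|=1$, it also contains the unit ball centered at $z+\Sigma e_1/\rho$. Therefore, for a constant $c_d>0$,
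\begin{equation}\label{eq:LD}
c_d\exp\{-(r_W+2+1/\rho)^2/2\}\le\mu(W)\le\Pr(\|X\|\ge r_W).
\end{equation}
In particular, $\ln\mu(W)\sim-r_W^2/2$ as $r_W\to\infty$, uniformly for given $d$ and $\rho$. Moreover, $r_U$ is as large as desired if $\delta$ is small enough. There are three cases.

\emph{Case 1: $r_V\le cr_U$.} Let $x\in U\setminus V$. Then $\min_k|x_k|\le r_V$, for otherwise $|x|\ge|y|$ for some $y\in V$. By \eqref{eq:N1}, $r_U\le(1-2c)\|x\|+cr_U$, so that $\|x\|\ge(1+c)r_U$. For large $r_U$, Lemma~\ref{l:radial} and \eqref{eq:LD} give $\mu(U\setminus V)\le\mu(V^c)\mu(U)/2$. Hence $\Delta(U,V)\ge\mu(U)\mu(V^c)/2$.

\emph{Case 2: $r_U\le cr_V$.} Exchanging the roles of $U$ and $V$ in Case~1, one gets $\Delta(U,V)\ge\mu(V)\mu(U^c)/2\ge\mu(U)\mu(V)/2$.

\emph{Case 3: $c\le r_V/r_U\le1/c$.} On the set of pairs $(s,t)$ in \eqref{eq:N2}, the Cauchy--Schwarz inequality $sr_U+tr_V\le(r_U^2+r_V^2)^{1/2}$ is strict. Now $|x|\vee|y|\in U\cap V$ when $x\in U$ and $y\in V$. By compactness and homogeneity, there thus exists $\theta=\theta(\rho)>0$ such that $r_{U\cap V}^2\le(1-\theta)(r_U^2+r_V^2)$. For large $r_U$, \eqref{eq:LD} then gives $\mu(U\cap V)\ge2\mu(U)\mu(V)$.
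\end{proof}

\section{Condition (PA) does not imply Condition (III)}\label{s:factor}

The following result shows that a factor model with positively correlated factors satisfies Condition (PA) once each factor is spread thinly enough.

\begin{proposition}\label{p:factor}
Let $F\sim\mathcal N_m(0,\Gamma)$, where $\Gamma$ is positive definite with strictly positive entries. Let the $Z_{ki}$ be independent standard Gaussian variables, independent of $F$. For every sufficiently large $n$, the vector $X\in\R^{mn}$ with components
\[
X_{ki}=Z_{ki}+F_k/\sqrt n,\qquad 1\le k\le m,\quad 1\le i\le n,
\]
satisfies Condition {\rm(PA)}. For $m=5$, one can choose $\Gamma$ so that, for every $n$ and every signature matrix $D$, the matrix $\var(DX)$ is not completely positive.
\end{proposition}

\begin{proof}
For an upper set $U\subseteq\R^{mn}$ with $p=\Pr(Z\in U)\in(0,1)$, define, for $x\in\R^m$,
\begin{equation}\label{eq:profile}
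\psi(x)=\frac{\Pr(X\in U\mid F=x)-p}{\min(p,1-p)},\qquad a=\E\{\psi(F)\}.
\end{equation}
The function $\psi$ is bounded, vanishes at $0$, and is a non-decreasing function of $|x|$, because $|Z_{ki}+s|$ increases stochastically with $|s|$. When $a>0$, call $\psi/a$ the \emph{profile} of $U$. Below, expectations and covariances of functions on $\R^m$ refer to the law $\gamma$ of $F$.

Suppose that for infinitely many $n$, there are two upper sets with $\Delta<0$. Given $F$, the components of $|X|$ are independent, hence associated. By the law of total covariance, the two sets have profiles $f_n,g_n$ with
\[
\E f_n=\E g_n=1,\qquad\cov(f_n,g_n)<0.
\]
By Lemma~\ref{l:limit}, $f_n\to f$ and $g_n\to g$ pointwise along a subsequence, where $f,g$ are continuous and vanish at $0$. By Fatou's lemma, $\E f\le1$ and $\E g\le1$. By Lemma~\ref{l:cov}, $\E(fg)\ge\E f\,\E g$, with strict inequality unless $f$ or $g$ vanishes identically. It remains to control the mass lost in the limit.

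Choose $s>0$ with $g(s\one)<1/2$. For large $n$, one has $g_n\le1/2$ on the cube $[-s,s]^m$, whose probability is denoted $\beta$. Let $\delta$ be given by Proposition~\ref{p:rare} for $\gamma$. For every upper set $W\subseteq\R^m$ with $\gamma(W)\le\delta$, integration over the level sets of $g_n$ gives
\[
\cov(1_W,g_n)\ge\frac{\beta}{2}\,\gamma(W)\int_{1/2}^\infty\gamma(g_n>t)\,dt\ge\frac\beta4\,\gamma(W).
\]
Let $M\ge1/\delta$. For $t\ge M$, the upper sets $\{f_n>t\}$ and $\{g_n>t\}$ have probability at most $\delta$. The last display and Proposition~\ref{p:rare} therefore give, respectively,
\[
\cov\{(f_n-M)_+,g_n\}\ge\frac\beta4\{1-\E(f_n\wedge M)\},\qquad
\cov\{f_n\wedge M,(g_n-M)_+\}\ge0.
\]
These two covariances and $\cov(f_n\wedge M,g_n\wedge M)$ add up to $\cov(f_n,g_n)<0$. Letting $n\to\infty$ and then $M\to\infty$, one obtains
\[
0\ge\{\E(fg)-\E f\,\E g\}+\frac\beta4(1-\E f).
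\]
Both terms are nonnegative, so both vanish. Thus $\E f=1$, and $\E g=1$ by symmetry. The first term is then strictly positive, which is a contradiction.

For the last claim, recall that some positive semidefinite $5\times5$ matrix with nonnegative entries is not completely positive \cite{MM}. The completely positive cone being closed, one can perturb this matrix, much as in \cite{GO}, by a small multiple of $I+\one\one^\top$. This gives a positive definite matrix $S$ with positive entries which is not completely positive. Rescale $S$ so that $\Gamma=S-I$ is positive definite.

All entries of $\var(X)$ are then positive, so $\var(DX)$ can only be completely positive if $D=\pm I$. In that case, the nonnegative combinations $n^{-1/2}\sum_iX_{ki}$, $1\le k\le5$, would also have a completely positive covariance matrix. But this matrix is $I+\Gamma=S$.
\end{proof}

\section{Condition (PA) near the \MTP\ class}\label{s:open}

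Condition (II) can be destroyed by an arbitrarily small perturbation when $\Sigma^{-1}$ has a zero entry, as happens for Markov chains. Association is more robust.

\begin{proposition}\label{p:open}
If $\Sigma_0$ is nonsingular, irreducible, and satisfies Condition {\rm(II)}, then Condition {\rm(PA)} holds for every covariance matrix $\Sigma$ in a neighborhood of $\Sigma_0$.
\end{proposition}

\begin{proof}
Let $\mu_0$ and $\Delta_0$ correspond to $\Sigma_0$. By Proposition~\ref{p:nec}, one can assume after sign changes that all correlations of $\Sigma_0$, and of all nearby matrices, exceed some $\rho>0$. Let $\delta=\delta(d,\rho)$ and $\lambda=(1+\delta^3/16)^{1/3}$.

Suppose that $(1-\eta)\Sigma_0^{-1}\le\Sigma^{-1}\le(1+\eta)\Sigma_0^{-1}$ as quadratic forms. A solid set $A$ satisfies $sA\subseteq A$ for $s\in[0,1]$. By a change of scale, $\int_Ae^{-x^\top\Sigma^{-1}x/2}dx$ thus lies between $(1+\eta)^{-d/2}$ and $(1-\eta)^{-d/2}$ times the same integral for $\Sigma_0$. This applies also to $A=\R^d$. Hence, for small $\eta$ and every solid set $A$,
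\begin{equation}\label{eq:stab}
\lambda^{-1}\mu_0(A)\le\mu(A)\le\lambda\,\mu_0(A).
\end{equation}

Let $A,B$ be solid. If $\mu(A)$ or $\mu(B)$ is at least $1-\delta$, then $\Delta(A,B)\ge0$ by Proposition~\ref{p:rare}. Otherwise, \eqref{eq:stab} gives $\mu_0(A^c),\mu_0(B^c)\ge\delta/2$. Choose $U=\{|x_1|>t\}$ with $\mu_0(U)=\delta$. Under $\mu_0$, the vector $|X|$ remains \MTP\ when conditioned on $U$ or on $U^c$. The law of total covariance and Proposition~\ref{p:rare} then yield
\[
\Delta_0(A,B)\ge\frac{\Delta_0(U,A^c)\,\Delta_0(U,B^c)}{\delta(1-\delta)}\ge\frac{\delta^3}{16}\,\mu_0(A)\mu_0(B).
\]
Thus $\mu_0(A\cap B)\ge\lambda^3\mu_0(A)\mu_0(B)$, and \eqref{eq:stab} gives $\Delta(A,B)\ge0$.
\end{proof}

Irreducibility cannot be dropped when $d\ge3$. If $\rho_{12}=0$, a small perturbation makes $\rho_{13}\rho_{23}\ne0$, and Proposition~\ref{p:nec} then rules out association.

\section{Strong correlation implies Condition (PA)}\label{s:strong}

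Let $K_d$ be the smallest constant such that
\begin{equation}\label{eq:K}
\mu(A)\mu(B)\le K_d\,\mu(A\cap B)
\end{equation}
for all nonsingular centered Gaussian laws $\mu$ on $\R^d$ and all solid sets $A,B$. For symmetric convex sets, such a bound was obtained with an exponential constant by Schechtman, Schlumprecht and Zinn \cite{SSZ}, and with constant $1$ by Royen \cite{Roy}. Without convexity, an exponential constant is both sufficient and necessary. The change of variables below is in the spirit of Rogers and Shephard \cite{RoSh}.

\begin{proposition}\label{p:K}
The limit $\kappa=\lim K_d^{1/d}$ exists, one has $1\le K_d\le\kappa^d$ for every $d$, and $3^{1/3}\le\kappa\le32$.
\end{proposition}

\begin{proof}
Write $X=CZ$ with $Z$ standard Gaussian with density $\phi$, and put $A'=C^{-1}A$ and $B'=C^{-1}B$. Let $\ell_1,\dots,\ell_d$ be the linear forms given by the rows of $C$, and let $\ell_{d+j}(z)=z_j$. For $(x,y)\in A'\times B'$, the polytope
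\[
P(x,y)=\big\{z:|\ell_i(z)|\le\min(|\ell_i(x)|,|\ell_i(y)|)\text{ for }1\le i\le2d\big\}
\]
is nonempty, bounded, and contained in $A'\cap B'$. At a vertex $z$, there are $d$ linearly independent forms $\ell_i$, $i\in J$, for which $\ell_i(z)\in\{\pm\ell_i(x),\pm\ell_i(y)\}$. Call the choice of $J$ and of one of these four values for each $i\in J$ a pattern. There are at most $\binom{2d}d4^d\le16^d$ patterns. Each pattern $\pi$ determines a linear map $z_\pi(x,y)$, and the sets
\[
E_\pi=\{(x,y)\in A'\times B':z_\pi(x,y)\in P(x,y)\}
\]
cover $A'\times B'$.

Consider the map $(x,y)\mapsto(z,w)=(z_\pi(x,y),(x+y)/2)$. In the coordinates $(\ell_i)_{i\in J}$, it consists of $d$ blocks of size $2\times2$ with determinant $\pm1/2$. On $E_\pi$, one has $z_j^2\le\min(x_j^2,y_j^2)$ and $w_j^2\le\max(x_j^2,y_j^2)$, so that $\phi(x)\phi(y)\le\phi(z)\phi(w)$. Hence
\[
\iint_{E_\pi}\phi(x)\phi(y)\,dx\,dy\le2^d\int_{A'\cap B'}\phi(z)\,dz=2^d\mu(A\cap B).
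\]
Summing over patterns gives $K_d\le32^d$. Clearly $K_d\ge1$, and Cartesian products show that $K_{d+d'}\ge K_dK_{d'}$. By Fekete's lemma, $\kappa$ exists and equals $\sup K_d^{1/d}$.

For the lower bound, let $Z_0,\dots,Z_n$ be independent standard Gaussian variables and let $\eta>0$. Set $X_0=Z_0$ and $X_{kj}=Z_k+j\eta Z_0$ for $1\le k\le n$ and $j\in\{-1,0,1\}$. Take
\[
A=\{x:\min_j|x_{kj}|\le t\text{ for every }k\},\qquad B=\{x:|x_0|\le s\}.
\]
This law is singular, but the boundaries of $A$ and $B$ are null sets, so \eqref{eq:K} extends to it by weak convergence. Dividing by $\mu(B)$ and letting $s\to0$ gives $\mu(A)\le K_{3n+1}\Pr(|Z_1|\le t)^n$. Now condition on $Z_0$ and let $t\to0$. Fatou's lemma yields $\E\{(1+2e^{-\eta^2Z_0^2/2})^n\}\le K_{3n+1}$. Letting $\eta\to0$, one gets $K_{3n+1}\ge3^n$.
\end{proof}

Let $\varepsilon_d$ be the supremum of all $\varepsilon\in[0,1]$ such that Condition (PA) holds for every nonsingular centered Gaussian vector in $\R^d$ with $|\rho_{ij}|\ge1-\varepsilon$ for all $i,j$. The constant $\kappa$ determines its exponential rate.

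\begin{proposition}\label{p:strong}
{\rm(a)} If $|\rho_{1i}|\ge1-10^{-7}/(dK_d^2)$ for every $i$, then Condition {\rm(PA)} holds.

{\rm(b)} As $d\to\infty$, $\varepsilon_d^{1/d}\to\kappa^{-2}\in[2^{-10},3^{-2/3}]$.
\end{proposition}

\begin{proof}
(a) Put $K=K_d$ and $\omega=10^{-3}/(K\sqrt d)$. After multiplying the components by nonzero constants, one has $X=X_1\one+R$, where $X_1$ is standard Gaussian, $R$ is independent of $X_1$, and $\var(R_i)=\rho_{1i}^{-2}-1\le\omega^2$. Consequently,
\begin{equation}\label{eq:close}
|x_i-x_1|\le\omega\|x\|\qquad\text{for all }x\in\R^d\text{ and all }i.
\end{equation}
The smallest solid set containing a compact set is compact. By inner regularity, it thus suffices to consider compact solid sets $A,B$ of positive measure. Let $a=\max\{t:t\one\in A\}$, define $b$ likewise for $B$, and assume $a\le b$. Then
\begin{equation}\label{eq:sandwich}
\{\max_i|x_i|\le a\}\subseteq A\subseteq\{\min_i|x_i|\le a\},
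\end{equation}
and similarly for $B$.

First suppose that $b\le1/(3K)$, and put $\tau=1/(eK)$. By \eqref{eq:close} and \eqref{eq:sandwich}, $|x_1|\le b+\omega\|x\|$ on $A\cup B$. Lemma~\ref{l:radial} gives $\E(X_1^2\mid X\in A)\le(b+\omega\sqrt d)^2\le\tau^2$, and the same holds for $B$. The law $\mu'$ of $\tau X_1\one+R$ satisfies
\[
\tau^{-1}e^{-x_1^2/(2\tau^2)}\le\frac{d\mu'}{d\mu}(x)\le\tau^{-1}.
\]
By Jensen's inequality, $\mu'(A)\ge e^{-1/2}\mu(A)/\tau$, and likewise for $B$. Applying \eqref{eq:K} to $\mu'$, one finds
\[
\mu(A\cap B)\ge\tau\mu'(A\cap B)\ge\frac{\mu(A)\mu(B)}{eK\tau}=\mu(A)\mu(B).
\]

Now suppose that $b>1/(3K)$. Let $h(t)=-\ln\Pr(|X_1|>t)$. The identities
\[
\frac1{h'(t)}=\int_0^\infty e^{-ts-s^2/2}ds,\qquad\frac t{h'(t)}=\int_0^\infty e^{-s-s^2/(2t^2)}ds
\]
show that $h(t)\ge t\sqrt{2/\pi}$ and that $h'(t)/t$ is decreasing. Hence $h(t)/t^2$ is decreasing. Write $H=h(b)$ and $y=dK^2b^2\ge\max(b^2,d/9)$. Because $K\le32^d$ and $h(1)<1.15$,
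\[
32^{-d}/4\le H\le1.15(1+y).
\]
Let $\eta=\Pr(\omega\|X\|\ge b/50)$. Markov's inequality for $e^{\|X\|^2/4}$ gives $\eta\le2^{d/2}e^{-100y}$. With $\alpha=1.02^2$ and $\beta=0.98^2+0.48^2$, it follows that
\begin{equation}\label{eq:gap}
e^{-\alpha H}-e^{-\beta H}\ge0.15He^{-1.2H}\ge0.009\times32^{-d}e^{-1.4y}\ge3\eta,
\end{equation}
where the last step uses $e^{98.6y}\ge e^{10d}\ge334\times46^d$. Furthermore, by \eqref{eq:close} and \eqref{eq:sandwich},
\begin{equation}\label{eq:both}
\mu(A^c\cap B^c)\ge\Pr(|X_1|>1.02\,b)-\eta\ge e^{-\alpha H}-\eta.
\end{equation}

If $a\le b/2$, every $x\in A\setminus B$ has two components differing by more than $b/2$, so that $\omega\|x\|\ge b/4$. Lemma~\ref{l:radial} gives $\mu(A\setminus B)\le\eta\mu(A)$, whereas $\mu(B^c)\ge\eta$ by \eqref{eq:gap} and \eqref{eq:both}. Thus $\Delta(A,B)\ge0$.

If $a>b/2$, the argument leading to \eqref{eq:both} also gives
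\[
\mu(A^c)\le e^{-0.48^2H}+\eta,\qquad\mu(B^c)\le e^{-0.98^2H}+\eta.
\]
As probabilities are at most $1$, it follows that $\mu(A^c)\mu(B^c)\le e^{-\beta H}+2\eta$. By \eqref{eq:gap} and \eqref{eq:both}, this is at most $\mu(A^c\cap B^c)$, which proves (a).

(b) Part (a) gives $\liminf\varepsilon_d^{1/d}\ge\kappa^{-2}$. Conversely, fix $m$ and $k$ with $1<k<K_m$. Choose a nonsingular law $\nu=\mathcal N_m(0,\Gamma)$ with unit variances, and solid sets $A,B$ with $\nu(A)\nu(B)>k\,\nu(A\cap B)$. Let $W$ have law $\nu^{\otimes n}$, let $Z$ be an independent standard Gaussian variable, and put
\[
X=(sZ,\ W+sZ\one)\in\R^{mn+1},\qquad s^2=\frac{k^{2n}}{2nq},\qquad q=\one^\top\Gamma^{-1}\one.
\]
All correlations of $X$ are at least $1-2/s^2$. For the solid sets $A_t=[-t,t]\times A^n$ and $B_*=\R\times B^n$,
\[
\lim_{t\to0}\Pr(X\in B_*\mid X\in A_t)=\{\nu(A\cap B)/\nu(A)\}^n\le k^{-n}\nu(B)^n.
\]
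Because $B^n$ is symmetric, averaging the likelihood ratios of the shifts $\pm z\one$ gives $\Pr(W+z\one\in B^n)\ge e^{-nqz^2/2}\nu(B)^n$. Hence, for large $n$,
\[
\Pr(X\in B_*)\ge(1+k^{2n}/2)^{-1/2}\nu(B)^n>k^{-n}\nu(B)^n.
\]
So Condition (PA) fails, and $\varepsilon_{mn+1}\le4nq\,k^{-2n}$. Appending a slightly perturbed copy of a component shows that $\varepsilon_d$ is non-increasing in $d$. Therefore $\limsup\varepsilon_d^{1/d}\le k^{-2/m}$, and $k^{1/m}$ can be taken arbitrarily close to $\kappa$.
\end{proof}

For instance, let $(W_1,W_2)$ be a nonsingular, negatively correlated centered Gaussian pair, independent of $Z$. For small $t>0$, the vector $(Z,Z+tW_1,Z+tW_2)$ satisfies Condition (PA). It violates Condition (II), because its correlations are positive while one partial correlation is negative.

\section{Discussion}\label{s:disc}

Association of $|X|$ and the factorization of Genest and Ouimet \cite{GO} both lie strictly between the \MTP\ property and Condition (IV), and neither implies the other. Inequality \eqref{eq:prod} holds for all vectors covered by Propositions~\ref{p:factor}, \ref{p:open} and~\ref{p:strong}(a). For these vectors, the two-block moment inequality of Russell and Sun \cite{RS} extends from even exponents to all reals $\alpha_1,\dots,\alpha_d\ge0$: for every $J\subseteq\{1,\dots,d\}$,
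\[
\E\Big(\prod_{i=1}^d|X_i|^{\alpha_i}\Big)\ge\E\Big(\prod_{i\in J}|X_i|^{\alpha_i}\Big)\,\E\Big(\prod_{i\notin J}|X_i|^{\alpha_i}\Big).
\]

These results do not amount to a characterization of Condition (PA) in terms of $\Sigma$, and the value of $\kappa$ is not determined. In addition, the proof of Proposition~\ref{p:factor} uses compactness and gives no explicit $n$. It would be of interest to find the smallest dimension in which Condition (PA) can hold without Condition (III).

\section*{Appendix: Technical lemmas}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

The notation is that of Proposition~\ref{p:factor}. Let $\mathcal Q$ be the simplex of quadratic forms $q(x)=\sum_kq_kx_k^2$ with $q_k\ge0$ and $\sum_kq_k=1$. A function on $\R^m$ is of \emph{type 1} if it is convex and is an everywhere convergent power series in $x_1^2,\dots,x_m^2$ with nonnegative coefficients and no constant term. It is of \emph{type 2} if it has the form
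\[
x\mapsto\int\frac{1-e^{-tq(x)}}t\,\nu(dt,dq)
\]
for a finite positive measure $\nu$ on $[0,m]\times\mathcal Q$, the integrand being $q(x)$ at $t=0$. The zero function is allowed in both cases.

\begin{lemma}\label{l:limit}
Any sequence of profiles $f_n$ with $n\to\infty$ has a subsequence converging pointwise to a function of type 1 or 2.
\end{lemma}

\begin{proof}
Let $U,p,\psi,a$ be as in \eqref{eq:profile}; they depend on $n$. All estimates below are uniform in $U$ and for $x$ in a fixed compact set, and $c,C$ denote positive constants. By monotonicity,
\begin{equation}\label{eq:bound}
f_n(x)=\psi(x)/a\le1/\Pr(|F|\ge|x|)\le C.
\end{equation}

\emph{A coupling.} Let $Y=|Z|$. The law of $|X|$ given $F=x$ has density
\[
L_x(y)=\prod_{k,i}e^{-x_k^2/(2n)}\cosh(x_ky_{ki}/\sqrt n)
\]
with respect to that of $Y$. As $Y$ is associated, conditioning on $U$ increases it stochastically, and conditioning on $U^c$ decreases it. One can therefore construct $Y'\le Y''$ as follows. If $p\le1/2$, then $Y'=Y$ and $Y''$ has the law of $Y$ given $Y\in U$. If $p>1/2$, then $Y''=Y$ and $Y'$ has the law of $Y$ given $Y\notin U$. In both cases,
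\begin{equation}\label{eq:psi}
\psi(x)=\E(D_x),\qquad D_x=L_x(Y'')-L_x(Y')\ge0.
\end{equation}

Put $W_{ki}=\{(Y''_{ki})^2-(Y'_{ki})^2\}^{1/2}\ge Y''_{ki}-Y'_{ki}$ and $\eta=1/(4mn)$. Then
\begin{equation}\label{eq:move}
\Pr\big(\max_{k,i}W_{ki}>\eta\big)\ge1/4.
\end{equation}
Indeed, the event $\{Y'\notin U,\ Y''\in U\}$ has probability at least $1/2$. Suppose that it occurs and that all $W_{ki}\le\eta$. If $p\le1/2$, then $Y\notin U$ and $Y+\eta\one\in U$. If $p>1/2$, then $Y\in U$ and $(Y-\eta\one)_+\notin U$. As $U$ is an upper set, each of these two events has probability at most the total variation distance between the laws of the two vectors involved. This distance is at most $mn\Pr(|Z_{11}|\le\eta)\le1/4$.

Let $G$ be the event that $\max_{k,i}Y_{ki}\le n^{1/10}$ and $|n^{-1}\sum_iY_{ki}^2-1|\le n^{-1/10}$ for every $k$. By Gaussian and chi-square tail bounds, $\Pr(G^c)$ tends to $0$ faster than any power of $n$. On $G$, the expansion $\ln\cosh u=u^2\{1+O(u^2)\}/2$ gives $L_x(Y)=1+o(1)$ uniformly. To treat $G^c$, note that $\cosh^2u\le\cosh 2u$. With \eqref{eq:bound}, this gives
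\[
\E\{L_x(Y'')^2\}\le e^{x^\top x}\,\E\{L_{2x}(Y'')\}\le e^{x^\top x}\{1+\psi(2x)\}\le C(1+a).
\]
By the Cauchy--Schwarz inequality, therefore,
\begin{equation}\label{eq:bad}
\E(D_x1_{G^c})=o(a)\qquad\text{provided that }a\ge cn^{-3}.
\end{equation}
After passing to a subsequence, one of the following two cases holds for all $n$.

\emph{Case 1: $p\le1/2$.} For all reals $u$ and $w$,
\begin{equation}\label{eq:cosh}
\cosh\Big(\frac w{\cosh u}\Big)\le\frac{\cosh\sqrt{u^2+w^2}}{\cosh u}\le\cosh w.
\end{equation}
Upon comparing Taylor coefficients, the upper bound follows from $\binom ji\le\binom{2j}{2i}$, the binomial case of the inequality underlying \cite{GO}. The lower bound follows from $\cosh\sqrt{u^2+w^2}\ge\cosh u+\cosh w-1$ and the convexity of $\cosh$.

Let $H(x)=\prod_{k,i}\cosh(x_kW_{ki}/\sqrt n)$ and fix $\lambda\in(0,1)$. On $G$ and for large $n$, \eqref{eq:cosh} gives
\[
\lambda\{H(\lambda x)-1\}\le D_x\le\lambda^{-1}\{H(x)-1\}.
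\]
By \eqref{eq:psi} and \eqref{eq:move}, $\psi(\one)\ge cn^{-3}$. In view of \eqref{eq:bound}, the proviso in \eqref{eq:bad} is met. With $h_n(x)=a^{-1}\E[\{H(x)-1\}1_G]$, one thus has
\[
\lambda h_n(\lambda x)\le f_n(x)\le\lambda^{-1}h_n(x)+o(1).
\]
Each $h_n$ is of type 1, because $H$ is an average of exponentials of linear forms and has nonnegative Taylor coefficients. By \eqref{eq:bound}, $\limsup h_n(x)<\infty$ for every $x$. A subsequence of $(h_n)$ hence converges, coefficient-wise and locally uniformly, to a function $f$ of type 1. Letting $\lambda\to1$ shows that $f_n\to f$ along this subsequence.

\emph{Case 2: $p>1/2$.} Let $S(x)=\sum_{k,i}x_k^2W_{ki}^2/(2n)$. On $G$, one has $Y'\le Y''\le n^{1/10}\one$ and $S(\one)\le m$. Integrating the relation $\tanh u=u\{1+O(u^2)\}$ gives $\ln\{L_x(Y'')/L_x(Y')\}=\{1+o(1)\}S(x)$. Therefore, uniformly on $G$,
\[
D_x=\{1+o(1)\}\{1-e^{-S(x)}\}.
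\]
As before, \eqref{eq:move} yields $\psi(\one)\ge cn^{-3}$, so \eqref{eq:bad} applies. Write $S=tq$ with $t=S(\one)$ and $q\in\mathcal Q$, and let $\nu_n$ be the law of $(t,q)$ weighted by $t1_G/a$. Then
\[
f_n(x)=\{1+o(1)\}\int\frac{1-e^{-tq(x)}}t\,\nu_n(dt,dq)+o(1).
\]
Taking $x=\one$ and using \eqref{eq:bound}, one sees that the total masses of the $\nu_n$ are bounded. A weakly convergent subsequence gives a limit of type 2.
\end{proof}

\begin{lemma}\label{l:cov}
Let $f$ and $g$ each be of type 1 or 2, integrable with respect to the law of $F$, and not identically zero. Then $\E\{f(F)g(F)\}>\E\{f(F)\}\,\E\{g(F)\}$, where the left-hand side may be infinite.
\end{lemma}

\begin{proof}
The elements of $\mathcal Q$ are of type 1. By Tonelli's theorem, it thus suffices to treat functions of type 1 and functions $1-e^{-x^\top Tx/2}$, where $T\ne0$ is diagonal with nonnegative entries.

If $f$ and $g$ are both of type 1, expand them into even monomials. By Wick's formula, the covariance of two nonconstant even monomials is a sum over the pairings that connect them. This sum is nonempty, and its terms are positive because the entries of $\Gamma$ are. This is a strict form of Lemma~2.3 in \cite{RS}.

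Otherwise, one can assume that $g(x)=1-e^{-x^\top Tx/2}$. The claim then amounts to
\[
\E\{f(F)\}>\E\{f(F^*)\},\qquad F^*\sim\mathcal N_m(0,\Gamma^*),\quad\Gamma^*=(\Gamma^{-1}+T)^{-1}.
\]
The positive semidefinite matrix
\[
\Gamma-\Gamma^*=\Gamma T^{1/2}(I+T^{1/2}\Gamma T^{1/2})^{-1}T^{1/2}\Gamma
\]
has a positive diagonal, as $T^{1/2}\Gamma e_k\ne0$ for every $k$. Thus $F$ has the law of $F^*+R$, where $R$ is an independent centered Gaussian vector whose components are almost surely nonzero.

If $f$ is of type 1, the map $s\mapsto f(F^*+sR)$ is convex and analytic, and it tends to $\infty$ as $s\to\pm\infty$. It is therefore strictly convex. Hence $f(F^*+R)+f(F^*-R)>2f(F^*)$ almost surely, and the claim follows by taking expectations.

Finally, if $f(x)=1-e^{-x^\top Sx/2}$ with $S\ne0$ diagonal and nonnegative, the claim reads
\[
\det(I+S^{1/2}\Gamma S^{1/2})>\det(I+S^{1/2}\Gamma^*S^{1/2}).
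\]
This holds because $S^{1/2}(\Gamma-\Gamma^*)S^{1/2}$ is positive semidefinite and nonzero.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Eis} N. Eisenbaum (2014). Characterization of positively correlated squared Gaussian processes. \emph{Ann. Probab.} 42, 559--575. See also the author's erratum.
\bibitem{EPW} J. D. Esary, F. Proschan and D. W. Walkup (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
\bibitem{Evans} S. N. Evans (1991). Association and infinite divisibility for the Wishart distribution and its diagonal marginals. \emph{J. Multivariate Anal.} 36, 199--203.
\bibitem{FR} H. Finner and M. Roters (2024). On positive association of absolute-valued and squared multivariate Gaussians beyond \MTP. \emph{J. Multivariate Anal.} 202, 105295.
\bibitem{GO} C. Genest and F. Ouimet (2022). A combinatorial proof of the Gaussian product inequality beyond the \MTP\ case. \emph{Depend. Model.} 10, 236--244.
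\bibitem{KR80} S. Karlin and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities. I. \emph{J. Multivariate Anal.} 10, 467--498.
\bibitem{KR81} S. Karlin and Y. Rinott (1981). Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities. \emph{Ann. Statist.} 9, 1035--1049.
\bibitem{MM} J. E. Maxfield and H. Minc (1962). On the matrix equation $X'X=A$. \emph{Proc. Edinburgh Math. Soc.} 13, 125--129.
\bibitem{OG} F. Ouimet and D. Greaves (2026). A proof of the strong Gaussian product inequality conjecture. arXiv:2609.20234.
\bibitem{Pitt} L. D. Pitt (1982). Positively correlated normal variables are associated. \emph{Ann. Probab.} 10, 496--499.
\bibitem{RoSh} C. A. Rogers and G. C. Shephard (1958). Convex bodies associated with a given convex body. \emph{J. London Math. Soc.} 33, 270--281.
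\bibitem{Roy} T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
\bibitem{RS} O. Russell and W. Sun (2022). Some new Gaussian product inequalities. \emph{J. Math. Anal. Appl.} 515, 126439.
\bibitem{SSZ} G. Schechtman, T. Schlumprecht and J. Zinn (1998). On the Gaussian measure of the intersection. \emph{Ann. Probab.} 26, 346--357.
\bibitem{Str} V. Strassen (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
\end{thebibliography}

\end{document}
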